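# Honest Inference for a Group Density when Membership is Missing by Design: the Trade-off between Cohort Size and Verification Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage diagnostic study, test results are recorded for $n$ subjects and disease status is verified for $m$ of them. We ask how precisely the density among the diseased can be tested, and enclosed in a confidence set, when the investigator chooses whom to verify. We assume known bounds on the density of the test result on $[0,1]^d$, on the prevalence, and on the smoothness of the group density, of order $r>d/2$. For every $L_q$ distance with $2\le q<\infty$ and all $n\ge m$, we find the minimax rates up to constant factors. If subjects are verified independently, with any nonrandom probability function, the rates are those of $m$ complete observations. Dependent verification raises the sample size in the classical testing rate to $m^{1/q}n^{1-1/q}$, until a second barrier, depending on $m$ alone, is reached. At that barrier, sequential verification is worth a factor of order $\log m$ in the budget. Necessary and sufficient conditions for honest adaptive confidence sets follow.

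**Keywords:** density; missing membership; two-stage design; adaptive confidence set; minimax testing

## 1 Introduction

A density estimate is of limited use without a statement of its accuracy. Such statements are hard to obtain, because the bias depends on the unknown roughness of the density. Estimates can adapt to roughness. Confidence sets that keep their coverage over a whole smoothness class can do so only over a narrow range, or not at all [4, 5, 7, 14, 18, 19].

Diagnostic studies add a further difficulty. A screening test is given to a large cohort, but the gold standard that determines disease status is affordable for only a few. Tang, He and Gunzler [20] estimated the density of the test result among the diseased by inverse probability weighted kernel smoothing, and an approach based on a disease model followed [11]. In [20], accuracy is described by an asymptotic mean integrated squared error. It involves the unknown second derivative, and the design enters only through each subject's probability of verification.

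In a two-stage study, however, the investigator controls the joint distribution of the verification indicators. Choosing where to observe does not improve the minimax rate for estimating a smooth function [8]. We show that it does improve the rate at which the error can be certified, and we determine how the improvement depends on the cohort size, the budget and the loss. The results concern $L_q$ losses with $2\le q<\infty$, and bounded densities with a known bound on their smoothness of order $r>d/2$.

The closest statistical work treats independent complete samples [4, 7, 12, 19], most recently in binary regression with a rough design [1]. In active learning, the lack of adaptive confidence sets has been an obstacle to work around [17]. That chosen observations can make testing much cheaper is known in computer science, through conditional sampling [6], active property testing [2] and the search for a biased coin [13]. A logarithmic advantage for sequential sampling appears in [9, 10, 13]. In a cohort, however, each small region holds a limited number of subjects, and each subject yields one label. To our knowledge, neither the resulting rates nor the conditions for adaptation have been determined before.

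Our construction borrows three devices: dividing effort between many shallow and few deep inspections [16, 3], discarding unpromising locations in rounds [10], and estimating even powers without bias [15, 7]. Building a confidence set from an estimate of the error follows [14, 19].

Section 2 fixes notation and reviews the complete data case. Section 3 gives the main theorems and the design. Section 4 determines the cohort size needed for adaptation, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Inference for Complete Data

Let $(\mathbf x_i,T_i,D_i)$, $i\le n$, be independent and identically distributed. Here $T_i\in[0,1]^d$ is the test result, $D_i\in\{0,1\}$ is the disease status, and $\mathbf x_i$ contains arbitrary covariates. Write $g$ for the density of $T$, $p=\Pr(D=1)$, and $f$ for the density of $T$ given $D=1$.

Throughout, we fix
$$2\le q<\infty,\qquad d/2<r<R<\infty,\qquad L>0,\qquad B\ge2,\qquad 0<\alpha<1/4. \tag{1}$$
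These numbers are known. The constants $c,C$, and those implicit in $\asymp$, depend only on them.

Let $\Pi_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $\lfloor R\rfloor$ on each dyadic cube of side $2^{-j}$. For $s\in[r,R]$, let $\mathcal P(s)$ consist of the distributions with
$$g\le B,\qquad p\ge 1/B,\qquad \|f-\Pi_jf\|_q\le L2^{-js}\quad\text{for all }j\ge0. \tag{2}$$
The last condition holds, with a suitable $L$, on Sobolev and Besov balls of order $s$ in $L_q$. Note that $f\le B^2$, and that no smoothness is required of the non-diseased group. The square integrable second derivative of [20] corresponds to $d=1$ and $q=r=2$.

A confidence set is *honest* if it contains $f$ with probability at least $1-\alpha$ under every distribution in $\mathcal P(r)$. With $m$ verified subjects, it is *adaptive* if, for each $s\in[r,R]$, its $L_q$ diameter is at most $Cm^{-s/(2s+d)}$ with probability at least $1-\alpha$ under every distribution in $\mathcal P(s)$.

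With $m$ complete observations, the smallest detectable $L_q$ departure from a given density has the classical order [12]
$$m^{-r/(2r+d-d/q)}. \tag{3}$$
An honest set cannot be narrower than this. Adaptation is therefore confined to $R\le 2r$ when $q=2$ [4, 5, 14, 19], and to $R\le rq/(q-1)$ in general [7]. We do not use these results. In our model they are the case $n=m$ of the theorems below.

## 3 Inference for Incomplete Data

Suppose that all $(\mathbf x_i,T_i)$ are observed first, and that $D_i$ is revealed whenever subject $i$ is selected. We compare three classes of designs with budget $m\le n$.

* **Independent designs.** Subjects are verified independently with probabilities $\pi(T_i,\mathbf x_i)$, as in [20]. The function $\pi$ is nonrandom and satisfies $nE\pi\le m$ throughout the model.
* **One-shot designs.** A list of at most $m$ subjects is drawn up by any randomized rule based on the first-stage data.
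* **Sequential designs.** At most $m$ subjects are verified in turn, and each choice may also use the statuses already revealed.

Put $\Lambda=\log m$. For independent designs, let $\tau$ be the rate (3). For the other two classes, let
$$\tau=\left(m^{1/q}n^{1-1/q}\right)^{-\frac{r}{2r+d-d/q}}+\left(\frac{\Lambda^{\lambda}}{m}\right)^{\frac{r}{2r+d-2d/q}}, \tag{4}$$
where $\lambda$ is given by the following table.

| | $q=2$ | $q>2$ |
|---|---|---|
| One-shot | 2 | 1 |
| Sequential | 1 | 0 |

The next two theorems hold under (1), for each class with its own $\tau$, for all sufficiently large $m$ and all $n\ge m$.

### Theorem 1

(a) For every density $f^\circ\le B^2$ there are a design in the class and a test with the following property on $\mathcal P(r)$. The test rejects with probability at most $\alpha$ if $f=f^\circ$, and with probability at least $1-\alpha$ if $\|f-f^\circ\|_q\ge C\tau$.

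(b) Let $f^\circ\equiv1$. For every design in the class and every test of $f=f^\circ$ against $\|f-f^\circ\|_q\ge c\tau$, the two maximal error probabilities over $\mathcal P(r)$ add up to at least $3/4$.

(c) Let $q$ be an even integer and let $\tau$ be the one-shot rate. There is a one-shot design that provides, for any fixed function $f^\circ$ with $|f^\circ|\le B^2$, a statistic $U^\circ$ such that, on $\mathcal P(r)$,
$$\Pr\left\{\|f-f^\circ\|_q\le U^\circ\le C(\|f-f^\circ\|_q+\tau)\right\}\ge1-\alpha .$$

Part (c) certifies the error of any bounded estimate computed from other subjects, such as a truncated kernel estimate or a parametric fit.

### Theorem 2

(a) There are a design in the class and an honest confidence ball such that, for every $s\in[r,R]$ and every distribution in $\mathcal P(s)$, the diameter is at most
$$C\left(m^{-s/(2s+d)}+\tau\right)$$
with probability at least $1-\alpha$.

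(b) For every design in the class, every honest set and every $s\in[r,R]$, there is a distribution in $\mathcal P(s)$ under which the diameter exceeds $c(m^{-s/(2s+d)}+\tau)$ with probability greater than $\alpha$.

The two terms in (4) have different causes. The first comes from bumps that are too faint to be seen individually, even when every subject under them is verified. A larger cohort exposes them. The second comes from bumps that are tall but rare. The difficulty is to find them, and a larger cohort does not help.

The upper bounds rest on a procedure for one resolution at a time. Divide $[0,1]^d$ into $N$ equal dyadic cubes $Q$. Let $\phi$ be a bounded function on the unit cube, and let $\phi_Q$ be its copy on $Q$, obtained by translating and dilating the argument. Put $u=pf$. For known bounded numbers $c_Q$, define
$$\theta_Q=N\int_Qu\phi_Q-c_Q,\qquad \|\theta\|=\Big(N^{-1}\sum_Q|\theta_Q|^q\Big)^{1/q}.$$
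We seek an upper confidence bound for $\|\theta\|$.

For now, regard the cohort as the start of an infinite sequence. A *batch of exposure* $v$ consists of the next Poisson$(Nv)$ unused subjects. To *probe* $Q$ with a batch, verify its members in $Q$ and compute
$$Z=v^{-1}\sum_{i\in\text{batch},\ T_i\in Q}D_i\phi_Q(T_i)-c_Q .$$
This weighted sum is unbiased for $\theta_Q$. Set
$$M=\max\left\{\frac{mN}{n},\ \big(N^{1-2/q}\Lambda^\lambda\big)^{q/(q-1)}\right\},\qquad \sigma^2=\frac Mm,\qquad \omega=\sigma M^{-1/(2q)},$$
so that
$$\omega^2=\max\left\{\frac{N^{1-1/q}}{m^{1/q}n^{1-1/q}},\ \frac{N^{1-2/q}\Lambda^\lambda}{m}\right\}. \tag{5}$$
Let $\beta\in[0,2)$ be such that $q-\beta$ is an even integer. In the two steps below, all selections are independent and each batch serves all cubes.

*Step 1.* Select each cube with probability $M/N$. Probe the selected cubes with $q-\beta+1$ batches of exposure $\sigma^{-2}$, and form
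$$G_Q=(\sigma+|Z_0|)^\beta Z_1\cdots Z_{q-\beta},\qquad S_0=M^{-1}\sum_{Q\text{ selected}}G_Q .$$

*Step 2.* Put $t_0^2=(N\Lambda^\lambda+M\Lambda)/m$, $t_k=2^{-k}t_0$ and $I=\lceil\log_2\Lambda\rceil$. There is one layer for each $k\ge0$ with $t_k\ge\sigma\sqrt\Lambda$. In layer $k$, select each cube with probability $2^{-kq}$. Round $i$ of that layer uses a new batch of exposure $C_12^i/t_k^2$, and a selected cube passes the round if $|Z|>t_k/2$.

The one-shot version has round $I$ only. The sequential version has rounds $0,\dots,I$, and drops a cube at its first failure. A cube that passes all its rounds scores $t_0^q/N$ if $k\ge1$. If $k=0$ it scores $|Z|^q/N$, with $Z$ taken from round $I$. Let $S_1$ be the total score.

For an error probability $\eta\in(0,1)$, define
$$U^q=C_2\left(|S_0|+S_1+\eta^{-q/2}\omega^q\right).$$

### Lemma 3

Suppose that $m^{c_0}\le N\le m^{1-c_0}$ for a fixed $c_0>0$, that $n\ge m$, and that $m$ is large. For suitable constants, which may also depend on $c_0$ and on the bounds for $\phi$ and $c_Q$, the following hold whenever $g\le B$.

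(a) $\Pr(\|\theta\|\le U)\ge1-\eta$.

(b) $EU^q\le C\left(\|\theta\|^q+\sigma^\beta\|\theta\|^{q-\beta}+\eta^{-q/2}\omega^q\right)$.

(c) The total size of the batches is Poisson with mean at most $Cn$. The expected number of verifications is at most $Cm$ in the one-shot version, and at most $Cm[1+\min\{\Lambda,(\|\theta\|/\sigma)^q\}]$ in the sequential version.

In the one-shot version, a subject's chance of being verified does not depend on the test result. The gain over independent designs comes entirely from verifying neighbors together.

## 4 Selection of the Cohort Size

By Theorem 2, honest adaptive sets exist exactly when $\tau=O(m^{-R/(2R+d)})$. Comparing exponents gives the following.

### Corollary 4

Assume (1), and let $n$ be of order $m^a$ with $a\ge1$. Honest sets that adapt over $[r,R]$ exist

(a) for some independent design if and only if $R(q-1)\le rq$;

(b) for some sequential design if and only if
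$$\frac{1+(q-1)a}{q}\cdot\frac{r}{2r+d-d/q}\ge\frac{R}{2R+d}\qquad\text{and}\qquad R(q-2)\le rq; \tag{6}$$

(c) for some one-shot design if and only if (6) holds with its second inequality strict.

Thus a large cohort moves the limit of adaptation from $rq/(q-1)$ to $rq/(q-2)$, and no design moves it further. For $q>2$, only sequential designs reach the new limit itself. For $q=2$, all finite ranges are attainable if and only if $a\ge1+d/(2r)$.

As an example, take $d=1$ and $r=2$, as in [20].

* With $q=2$, independent verification permits $R\le4$, however large the cohort. Dependent verification permits $R\le(2+2a)/(5-4a)$ when $a<5/4$, and every $R$ when $a\ge5/4$.
* With $q=4$, the limit rises from $8/3$ to $4$. A sequential design attains it if and only if $a\ge29/27$.

## 5 Discussion

Over the classes (2), unverified subjects do not improve the rate of estimation. They do improve the rates for testing and for honest inference, because they supply neighbors who can be verified together. A theory based on individual verification probabilities cannot detect this benefit.

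The benefit does not extend to confidence bands. The single-bump argument in the appendix applies unchanged to $q=\infty$. Under any sequential design, an honest band therefore has width at least of order $m^{-r/(2r+d)}$ at the uniform density, with probability greater than $\alpha$.

Several questions remain. The constants have not been optimized, and we make no claim about performance at particular sample sizes. We have not treated $r\le d/2$ or an unknown bound $L$. Finally, we assume that selected subjects accept verification. Refusals that depend on disease status would raise a separate problem of identification.

## Appendix

We prove Lemma 3 first, then the upper bounds, and finally the lower bounds.

### Proof of Lemma 3

The diseased members of a batch form a Poisson process with intensity $Nvu$, where $u\le g\le B$. Probes of different cubes, or with different batches, are therefore independent. A probe costs at most $Bv$ verifications on average. By Bernstein's inequality,
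$$\Pr(|Z-\theta_Q|\ge t)\le2e^{-cvt^2/(1+t)},\qquad E|Z-\theta_Q|^a\le C_av^{-a/2}\quad(v\ge1). \tag{7}$$

For large $m$ we have $\Lambda^q\le M\le N$; when $q=2$ this uses $\lambda\ge1$. Hence $\sigma\sqrt\Lambda\le t_0\le1$, and there are at most $C\Lambda$ layers. Let $t_*<2\sigma\sqrt\Lambda$ be the smallest threshold. From $\omega^q=\sigma^q/\sqrt M$ and (5),
$$t_*^q/M\le C\omega^q,\qquad t_0^q/N\le C\omega^q. \tag{8}$$
Write $\|\theta\|^q=A_0+A_1$, where $A_0$ is the contribution of the cubes with $|\theta_Q|<t_*$.

**Step 1.** Let $\mu_Q=EG_Q$. By (7), $E(\sigma+|Z_0|)^\beta\asymp(\sigma+|\theta_Q|)^\beta$. For the lower bound, use that $|Z_0-\theta_Q|\le C\sigma$ with probability at least $1/2$. Since $q-\beta$ is even,
$$c|\theta_Q|^q\le\mu_Q\le C\left(|\theta_Q|^q+\sigma^\beta|\theta_Q|^{q-\beta}\right). \tag{9}$$
We also have
$$\operatorname{Var}G_Q\le C\left(\sigma^{2q}+\sigma^2|\theta_Q|^{2q-2}\right). \tag{10}$$
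If $|\theta_Q|\le\sigma$, this follows from $EG_Q^2\le C\sigma^{2q}$. Otherwise, each independent factor of $G_Q$ has squared coefficient of variation at most $C\sigma^2/\theta_Q^2$, and hence so does their product. For the first factor, apply (7) and $|x^\beta-1|\le C(|x-1|+|x-1|^2)$ with $x=(\sigma+|Z_0|)/(\sigma+|\theta_Q|)$.

Let $\xi_Q$ be the selection indicators, and put
$$S=M^{-1}\sum_Q\xi_Q|\theta_Q|^q,\qquad W=M^{-1}\sum_Q\xi_Q(G_Q-\mu_Q).$$
As $2-2/q\ge1$, we have $\sum\xi_Q|\theta_Q|^{2q-2}\le(MS)^{2-2/q}$. Thus (10) gives
$$E(W^2\mid\xi)\le C\Big(\omega^{2q}M^{-1}\sum_Q\xi_Q+\omega^2S^{2-2/q}\Big). \tag{11}$$
Since $E\sum\xi_Q=M$, the ratio $W/(\omega^q+\omega S^{1-1/q})$ has bounded second moment. By (9), $S_0\ge cS-|W|$. Chebyshev's and Young's inequalities now show that, with probability at least $1-\eta/3$,
$$S_0\ge cS-C\eta^{-q/2}\omega^q .$$

The part of $S$ from cubes with $|\theta_Q|<t_*$ has mean $A_0$ and variance at most $A_0t_*^q/M$. By (8) and Chebyshev's inequality, $S\ge A_0/2-C\omega^q/\eta$ with probability at least $1-\eta/3$. On both events,
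$$A_0\le C\left(|S_0|+\eta^{-q/2}\omega^q\right). \tag{12}$$
Moreover, $ES=\|\theta\|^q$. So (9), (11) and Jensen's inequality give
$$E|S_0|\le C\left(\|\theta\|^q+\sigma^\beta\|\theta\|^{q-\beta}+\omega^q\right). \tag{13}$$

**Step 2.** Regard the probes as defined in all rounds, whether or not they are carried out. The $\theta_Q$ are bounded. For $C_1$ large, (7) therefore gives two facts in layer $k$.

(i) If $|\theta_Q|\le t_k/4$, then $|Z|>t_k/2$ in round $i$ with probability at most $\exp(-2^{i+1})$. For $i=I$ this is at most $N^{-2}$.

(ii) If $|\theta_Q|\ge t_k$, the probability that $|Z-\theta_Q|\ge|\theta_Q|/2$ in some round is at most $\frac12(t_k/|\theta_Q|)^q$.

Assign each cube with $|\theta_Q|\ge t_*$ to the least $k$ with $t_k\le|\theta_Q|$. Let $\chi_Q$ indicate that it is selected in that layer and that the event in (ii) does not occur. The $\chi_Q$ are independent, and $S_1\ge\sum a_Q\chi_Q$, where $a_Q=t_0^q/N$ if $k\ge1$ and $a_Q=(|\theta_Q|/2)^q/N$ if $k=0$. In both cases,
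$$E(a_Q\chi_Q)\ge c\frac{|\theta_Q|^q}{N},\qquad \operatorname{Var}(a_Q\chi_Q)\le C\frac{t_0^q}{N}\frac{|\theta_Q|^q}{N}.$$
For $k\ge1$, this follows from $2^{-kq-1}\le E\chi_Q\le2^{-kq}$ and $t_k\le|\theta_Q|<2t_k$. For $k=0$, it follows from (ii) and $\operatorname{Var}\chi_Q\le\Pr(\chi_Q=0)$. By (8) and Chebyshev's inequality, $A_1\le C(S_1+\omega^q/\eta)$ with probability at least $1-\eta/3$. Together with (12), this proves (a).

In a layer $k\ge1$, the expected score of $Q$ is $t_k^q/N$ times its probability of passing. By (i), these layers together contribute at most $C(|\theta_Q|^q+t_0^qN^{-2})/N$.

In layer $0$, (7) bounds the expected score by $C|\theta_Q|^q/N$ if $|\theta_Q|>t_0/4$. Otherwise (7), (i) and the Cauchy–Schwarz inequality bound it by $Ct_0^q/N^2$. Summing over cubes gives $ES_1\le C(\|\theta\|^q+\omega^q)$. With (13), this proves (b).

**Cost.** The exposures of all batches add up to at most $C\sigma^{-2}+C\Lambda/t_*^2\le C\sigma^{-2}$, and $N\sigma^{-2}=Nm/M\le n$. This bounds the number of subjects.

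Step 1 costs at most $CM\sigma^{-2}=Cm$ verifications on average. For Step 2, put
$$H=\sum_kN2^{-kq}t_k^{-2}=\frac{N}{t_0^2}\sum_k2^{-k(q-2)}.$$
The last sum is at most $C$ if $q>2$, and at most $C\Lambda$ if $q=2$. The one-shot cost is at most $C\Lambda H$, which is at most $Cm$ by the choice of $\lambda$.

In the sequential version, $H\le Cm$. By (i), a selected cube with $|\theta_Q|\le t_k/4$ costs at most $C/t_k^2$ on average. Any other selected cube costs at most $C\Lambda/t_k^2$. The fraction of cubes of the second kind is at most
$$\min\{1,(4\|\theta\|/t_k)^q\}\le C\min\{1,\Lambda^{-1}(\|\theta\|/\sigma)^q\}.$$
This proves (c). ∎

### Conventions for the upper bounds

It suffices to treat one-shot and sequential designs. Indeed, the independent design $\pi\equiv m/n$ yields at least $\lfloor m/2\rfloor$ complete independent observations with probability tending to one. We can apply the one-shot results to them, with cohort and budget both equal to $\lfloor m/2\rfloor$. In that case (4) has the order (3).

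We run Lemma 3 several times, with $n$ replaced by $\varepsilon n$ and with reduced budgets, where $\varepsilon$ is a small constant. Runs may share subjects, since we combine them only through union bounds and sums of expectations.

If the cohort or the budget would be exceeded, we stop and report an infinite bound. This cannot reduce coverage. Each run exhausts the cohort with probability at most $e^{-cn}$. If the expected total cost is at most $C\varepsilon m$, with $C$ free of $\varepsilon$, the budget is exceeded with probability at most $C\varepsilon$. Other constants may depend on $\varepsilon$.

Let $j_1$ be the least integer with $2^{-j_1r}\le\tau$, and put $N_j=2^{jd}$. We have $m^{-1/2}\le\tau\le Cm^{-r/(2r+d-d/q)}$ and $r>d/2$, so $N_{j_1}$ meets the condition of Lemma 3. By (4) and (5),
$$\omega\asymp\tau\quad\text{when }N=N_{j_1}. \tag{14}$$
Finally, if $\phi$ ranges over a fixed finite orthonormal set of bounded functions, equivalence of norms gives
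$$\Big\|\sum_{Q,\phi}\theta^\phi_Q\phi_Q\Big\|_q\asymp\sum_\phi\|\theta^\phi\|. \tag{15}$$

### Proof of Theorem 1 (a) and (c)

Set aside and verify $\lceil\varepsilon m\rceil$ subjects, and let $\hat p$ be their proportion of diseased. With probability at least $1-\alpha/4$, we have $|\hat p-p|\le Cm^{-1/2}$. Condition on such a value of $\hat p$.

On the other subjects, apply Lemma 3 with budget $\varepsilon m$, $N=N_{j_1}$, $\eta=\varepsilon$ and $c_Q=N\int_Q\hat pf^\circ\phi_Q$. Do this for each $\phi$ in an orthonormal basis of the range of $\Pi_0$. The one-shot list depends on neither $\hat p$ nor $f^\circ$. Put
$$U^\circ=C\Big(\sum_\phi U_\phi+\|f^\circ-\Pi_{j_1}f^\circ\|_q+\tau\Big).$$
By (15), $\sum_\phi\|\theta^\phi\|\asymp\|\Pi_{j_1}(pf-\hat pf^\circ)\|_q$. Lemma 3(a), (2) and the triangle inequality then give $\|f-f^\circ\|_q\le U^\circ$ with probability at least $1-C\varepsilon$.

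The projections are uniformly bounded on $L_q$, so
$$\|\theta^\phi\|\le C(\|f-f^\circ\|_q+m^{-1/2}),\qquad \|f^\circ-\Pi_{j_1}f^\circ\|_q\le C(\|f-f^\circ\|_q+\tau).$$
If $q$ is even, then $\beta=0$. Lemma 3(b), (14) and Markov's inequality prove (c).

For general $q$, suppose that $f=f^\circ$. Then $\|\theta^\phi\|\le Cm^{-1/2}$, and
$$\sigma^\beta\|\theta^\phi\|^{q-\beta}\le CM^{\beta/2}m^{-q/2}\le CM^{(q-1)/2}m^{-q/2}\le C\omega^q.$$
Also $\|\theta^\phi\|\le\sigma$ for large $m$, because $M\to\infty$. So the sequential cost is at most $C\varepsilon m$ as well. Hence $U^\circ\le C'\tau$ with overall probability at least $1-\alpha$. Rejecting when $U^\circ>C'\tau$ proves (a). ∎

### Proof of Theorem 2 (a)

Let $J_s=\lfloor\log_2m/(2s+d)\rfloor$. For large $m$, we have $J_R\le J_s<j_1$.

**Centers.** Verify a whole Poisson batch of mean size $\varepsilon m$. For $J_R\le J\le j_1$, let $\hat u_J$ be the resulting unbiased estimate of $\Pi_Ju$. By (7), $\|\hat u_J-\Pi_Ju\|_q^q$ is an average of $N_J$ independent terms, each with second moment at most $C(N_J/m)^q$. Chebyshev's inequality gives
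$$\|\hat u_J-\Pi_Ju\|_q\le C(N_J/m)^{1/2}\quad\text{for all these }J, \tag{16}$$
except with probability at most $C\sum_JN_J^{-1}=o(1)$.

**Coverage.** Fix a small $\gamma>0$ before choosing $\varepsilon$. For $J_R\le j<j_1$, write $i=j_1-j$, and apply Lemma 3 with
$$N=N_j,\qquad c_Q=0,\qquad\text{budget }m_j=\varepsilon2^{-\gamma i}m,\qquad \eta_j=\varepsilon2^{-\gamma i}.$$
Since $m_j\ge\varepsilon m^{1-\gamma/d}$, the lemma applies for small $\gamma$. Run it for each $\phi$ in an orthonormal basis of the range of $\Pi_1-\Pi_0$, and let $U_j$ be the sum of the bounds.

By (15), with probability at least $1-C\varepsilon$, we have $\|(\Pi_{j+1}-\Pi_j)u\|_q\le CU_j$ for all these $j$. On this event and (16), for all $J$,
$$\|\hat u_J-u\|_q\le\varrho_J:=C(N_J/m)^{1/2}+C\sum_{J\le j<j_1}U_j+L\tau .$$
Choose $J$ to minimize $\varrho_J$, and put $\hat f=\hat u_J/\max(\int\hat u_J,1/B)$. As $|\int\hat u_J-p|\le\varrho_J$, we get $\|\hat f-f\|_q\le(B+B^3)\varrho_J$. The ball with this center and radius is honest.

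**Size.** Under $\mathcal P(s)$, the coefficients at level $j$ satisfy $\|\theta\|\le C2^{-js}$. Write $\sigma_j,\omega_j$ for the parameters at that level. Since $N_j\ge cm^{d/(2R+d)}$, for small $\gamma$ we have
$$\sigma_j^2\le\frac{N_j}{\varepsilon n}+\frac{N_j^{1-1/(q-1)}\Lambda^4}{m_j}\le\frac{CN_j}{m}.$$
Lemma 3(b) yields
$$EU_j\le C\left\{2^{-js}+(N_j/m)^{\beta/(2q)}2^{-js(q-\beta)/q}+\eta_j^{-1/2}\omega_j\right\}.$$
The first two terms have order $m^{-s/(2s+d)}$ at $j=J_s$. Both decrease geometrically in $j$, because $s(q-\beta)\ge2r>d>d\beta/2$.

For $q>2$, (5) and (14) bound the third term by $C2^{\gamma i-id(q-2)/(2q)}\tau$. For small $\gamma$, these bounds sum to at most $C\tau$. For $q=2$, the bound is $C2^{\gamma i}(2^{-id/4}\tau+\Lambda m^{-1/2})$. For small $\gamma$, its sum is at most $C(\tau+m^{-R/(2R+d)})$.

Thus $E\varrho_{J_s}\le C(m^{-s/(2s+d)}+\tau)$, and Markov's inequality gives the required size, provided the budget is respected. In the one-shot version the expected cost is at most $C\varepsilon m$, so that case is complete.

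**Sequential cost.** Let $s_0=rq/(q-1)$, and suppose first that $s\ge s_0$. If $2^{\gamma i/2}\ge\Lambda$, level $j$ costs at most $Cm_j\Lambda\le C\varepsilon2^{-\gamma i/2}m$ on average.

At the remaining levels, $2^i$ is bounded by a power of $\Lambda$. There $\|\theta\|\le C2^{is_0}\tau^{s_0/r}$, while $\sigma_j\ge\omega_j\ge c2^{-id/2}\tau$. Since $s_0>r$, we have $\|\theta\|\le\sigma_j$ for large $m$, and the expected cost is at most $Cm_j$. The total is again at most $C\varepsilon m$.

If $s<s_0$, the second term of the one-shot rate is $O(m^{-s/(2s+d)})$, so the one-shot ball already has the required size. Run both versions, each with budget $m/2$ and error probability $\alpha/2$, and report the smaller ball. ∎

### Proof of Theorem 1 (b)

Take $\mathbf x$ constant, $T$ uniform, and $\Pr(D=1\mid T)=\{1+e(T)\}/2$ with $\int e=0$. Then $p=1/2$ and $f=1+e$. Let $P_0$ correspond to $e=0$. Under $P_0$, the variables $Y_i=2D_i-1$ are independent fair signs.

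The first-stage data and the randomization of the design have the same law for all $e$, and we condition on them. For every design, the likelihood ratio is the product of $1+e(T_i)Y_i$ over the verified subjects.

Fix a nonzero smooth $\psi$, supported inside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. On $N=h^{-d}$ dyadic cubes of side $h$, take
$$e=\delta\sum_Q\zeta_Q\psi_Q,\qquad\zeta_Q\in\{-1,0,1\},\qquad\delta\le1/4 .$$
If a fraction $w$ of the $\zeta_Q$ are nonzero, then $\|e\|_q\asymp\delta w^{1/q}$. Taylor's theorem gives
$$\|e-\Pi_je\|_q\le C\|e\|_q\min\{1,(2^{-j}/h)^{\lfloor R\rfloor+1}\}.$$
So the distribution lies in $\mathcal P(s)$ whenever $\|e\|_q\le ch^s$.

For each term of $\tau$, we choose $h^r$ of the order of that term. We then give a prior under which $\|e\|_q\asymp\varepsilon h^r$ with probability tending to one. It suffices to show that, for small $\varepsilon$, the mixture is within $1/8$ of $P_0$ in total variation. By Pinsker's inequality, a small Kullback–Leibler divergence is enough.

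Let $\nu_Q$ be the number verified in $Q$. Let $\ell_Q^\pm$ be the product of $1\pm\delta\psi_Q(T_i)Y_i$ over these subjects. As verification proceeds, these products are $P_0$-martingales with mean one.

Suppose that cubes are active independently with probability $w\le1/2$, and that an active cube has likelihood ratio $\ell_Q$. The mixture $\bar P$ has likelihood ratio $\prod_Q\{1+w(\ell_Q-1)\}$. Therefore
$$\mathrm{KL}(P_0,\bar P)=\sum_QE_0\Phi_w(\ell_Q), \tag{17}$$
where
$$\Phi_w(x)=w(x-1)-\log\{1+w(x-1)\}\le w^2(x-1)^2 .$$

**The first term of (4).** Call this term $b$. We may assume that it is the larger one, so that $mb^2\to\infty$. Take $h^r\asymp b$ and
$$K=n/N,\qquad\delta=\varepsilon K^{-1/2},\qquad w=(K/m)^{1/2}.$$
Then $\delta w^{1/q}\asymp\varepsilon b$, $w^{-2}\asymp(mb^2)^{q/(q-1)}\to\infty$, and $Nw\ge\sqrt N\to\infty$. Also $K\ge cn^{1-d/(2r)}$. Hence, with probability tending to one, every cube contains at most $K'=4K$ subjects. We work on this event.

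Give the active cubes independent fair signs. Put $\ell=(\ell_Q^++\ell_Q^-)/2$ and $\Delta=(\ell_Q^+-\ell_Q^-)/2$. A verification in $Q$ changes $\ell$ by $\delta\psi_Q(T_i)Y_i\Delta$, and changes $\Delta$ by $\delta\psi_Q(T_i)Y_i\ell$.

There are at most $K'$ such verifications. The moment just before each is a stopping time, and both $\Delta^2$ and $(\ell-1)^2$ are submartingales. Orthogonality of increments and optional stopping give, for the final values,
$$E_0(\ell-1)^2\le\delta^2K'E_0\Delta^2,\qquad E_0\Delta^2\le2\delta^2E_0\nu_Q+2\delta^2K'E_0(\ell-1)^2 .$$
As $\delta^2K'=4\varepsilon^2\le1/2$, it follows that $E_0(\ell-1)^2\le4\delta^4K'E_0\nu_Q$. By (17), for every sequential design, and so for every one-shot design,
$$\mathrm{KL}(P_0,\bar P)\le16w^2\delta^4Km=16\varepsilon^4 .$$

**Independent designs.** Use the same parameters with $n$ replaced by $m$. Allow only the $N/2$ cubes with the smallest $\int_Q\pi$ to be active. In each of them, $\nu_Q$ is binomial with mean at most $2m/N=2K$. With probability tending to one, all these counts are at most $4K$, and so their sum is at most $2m$. The same calculation gives $\mathrm{KL}\le32\varepsilon^4$, which proves the rate (3).

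**The second term of (4), for $q>2$.** Put a single positive bump in a uniformly chosen cube, with $\delta^2=\varepsilon^2N\Lambda^\lambda/m$ and $h^{2r+d-2d/q}\asymp\Lambda^\lambda/m$. Then $\|e\|_q\asymp\varepsilon h^r$.

For sequential designs, $\lambda=0$, and convexity gives $\mathrm{KL}\le N^{-1}\sum_Q\delta^2E_0\nu_Q\le\varepsilon^2$.

For one-shot designs, $\lambda=1$ and the $\nu_Q$ are fixed by our conditioning. At least $(1-\varepsilon)N$ cubes have $\nu_Q\le m/(\varepsilon N)$. Their likelihood ratios are independent, with second moments at most $e^{\delta^2\nu_Q}\le m^\varepsilon$. The mixture over these cubes has $\chi^2$ divergence at most $2m^\varepsilon/N=o(1)$ from $P_0$. The total variation is therefore at most $\varepsilon+o(1)$.

**The second term of (4), for $q=2$.** Put $\rho^2=\varepsilon^2\Lambda^\lambda/m$ and $h^{2r}\asymp\Lambda^\lambda/m$. Choose $w$ uniformly among the powers of $1/1024$ in $[N^{-1/2},N^{-1/4}]$. There are $J\asymp\Lambda$ of them. Given $w$, let $\delta=\rho/\sqrt w$, and activate cubes independently with probability $w$ and positive sign. Then $\|e\|_2\asymp\rho$ with probability tending to one. By convexity, it suffices to bound the average of (17) over $w$, with $\ell_Q=\ell_Q^+$.

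*One-shot designs.* If $\nu_Q\delta^2\le\frac18\log N$, then
$$E_0\Phi_w(\ell_Q)\le w^2(e^{\nu_Q\delta^2}-1)\le\rho^2\nu_QN^{-1/8}.$$
Otherwise, $E_0\Phi_w(\ell_Q)\le-\log(1-w)\le2\rho^2/\delta^2$. These latter terms form a geometric series in $w$, with sum at most $C\rho^2\nu_Q/\log N$. The average divergence is thus at most
$$\rho^2m\left\{N^{-1/8}+C/(J\log N)\right\},$$
which is at most $C\varepsilon^2$ when $\lambda=2$.

*Sequential designs.* Let $\Psi$ be the continuously differentiable convex function that vanishes on $(0,2]$, has $\Psi''=1$ on $(2,3)$, and equals $x-5/2$ for $x\ge3$. Considering $x\le4$ and $x>4$ separately gives
$$\Phi_w(x)\le32w^2(x-1-\log x)+2w\Psi(x). \tag{18}$$
We have $E_0(\ell_Q-1-\log\ell_Q)\le\delta^2E_0\nu_Q$. For each $w$, the first term of (18) therefore contributes at most $32w\rho^2m=o(1)$.

By Taylor's theorem, a verification in $Q$ increases $w\Psi(\ell_Q)$ in conditional expectation by at most
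$$8\rho^2\,\mathbf 1\{8/5\le\ell_Q\le4\}.$$
We claim that, for any history, this indicator equals one for at most two of the $J$ values of $\delta$.

Write $\log\ell_Q=F(\delta)=\sum_i\log(1+\delta z_i)$, where $|z_i|\le1$. Put $a_1=\sum z_i$ and $a_2=\sum z_i^2$. For $\delta\le1/4$,
$$\delta a_1-\delta^2a_2\le F(\delta)\le\delta a_1-\delta^2a_2/4 .$$
Suppose that the indicator equals one at $\delta<\delta'<\delta''$. Successive ratios are at least 32. From $F(\delta)\ge\log(8/5)$ we get $\delta a_1\ge\log(8/5)$. From $F(\delta'')>0$ we get $\delta'a_2<a_1/8$. Hence
$$F(\delta')\ge\tfrac78\delta'a_1\ge28\log(8/5)>\log4,$$
a contradiction.

Summing over at most $m$ verifications gives $\sum_w\sum_QwE_0\Psi(\ell_Q)\le16\rho^2m$. The average divergence is at most $32\rho^2m/J+o(1)$, which is at most $C\varepsilon^2$ when $\lambda=1$. ∎

### Proof of Theorem 2 (b)

The distribution $P_0$ belongs to every $\mathcal P(s)$. Suppose that an honest set has diameter less than $c\tau$ with $P_0$-probability at least $1-\alpha$. Accept $f\equiv1$ when the set contains that density and has diameter less than $c\tau$. This test errs with probability at most $2\alpha$ under $P_0$, and at most $\alpha$ under each alternative of Theorem 1(b). Since $3\alpha<3/4$, this contradicts the preceding proof.

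For the other term, take $h\asymp m^{-1/(2s+d)}$, $\delta=\varepsilon h^s$ and $\zeta\in\{-1,1\}^N$. By the Varshamov–Gilbert bound [21], there are at least $2^{N/8}$ sign vectors with pairwise Hamming distances at least $N/8$. The corresponding distributions lie in $\mathcal P(s)$, and their densities are at least $c\varepsilon h^s$ apart in $L_q$.

Under every design, $\mathrm{KL}(P_\zeta,P_0)\le m\delta^2\le C\varepsilon^2N$. For small $\varepsilon$, Fano's inequality shows that no rule identifies $\zeta$ with average probability $1/2$ or more. Suppose that an honest set had diameter below $c\varepsilon h^s$ with probability at least $1-\alpha$ throughout $\mathcal P(s)$. It would identify $\zeta$ with probability at least $1-2\alpha>1/2$, which is impossible. Taking the larger of the two lower bounds completes the proof. ∎
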